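\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Scale and location-scale rank tests with arbitrarily missing data:
ties, general scores and exact Lepage bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Adams and Bodenham found the extreme values of the Ansari-Bradley statistic over all imputations of two partially observed samples. Their result assumes distinct values and takes $O(N^2)$ time for $N$ observations. We obtain tight bounds for every linear rank statistic whose scores first fall and then rise, with arbitrary ties handled by average scores. This covers the Ansari-Bradley, Mood, Klotz and Siegel-Tukey tests, and takes $O(N\log N)$ time. For distinct values we also determine the entire joint range of the Wilcoxon and Ansari-Bradley statistics, and use it to compute the exact bounds of the Lepage statistic in $O(N\log N)$ time. The resulting test controls the Type I error under every missingness mechanism. Its $p$-value tends to zero whenever that of the earlier Holm-Bonferroni combination does, and there are alternatives against which its power tends to one while the power of that combination tends to zero.
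\end{abstract}

\section{Introduction}

When observations are missing for unknown reasons, a two-sample test can still be carried out by rejecting only if every way of filling in the data leads to rejection. Such a test inherits the level of the complete-data test. To apply it, one needs the extreme values of the statistic over all imputations.

Zeng, Adams and Bodenham \cite{scale} solved this problem for the Ansari-Bradley scale statistic when all values are distinct. Their main result, Theorem~3.6 of \cite{scale}, gives tight bounds in $O(N^2)$ time, where $N$ is the total sample size. They name tied data as a topic for future work. For location-scale testing they combine two separate tests by the Holm-Bonferroni method. They note that bounds for the more usual Lepage statistic are unavailable, and leave open whether such bounds would give more power.

This paper strengthens their theorem in two ways. First, Theorem~\ref{thm:main} gives tight bounds for all U-shaped scores, with or without ties, in $O(N\log N)$ time. For the Ansari-Bradley statistic the cost is linear after sorting. The form of the optimal imputation characterises the U-shaped scores, so the theorem does not extend in this form to any larger class.

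Second, for distinct values, Theorem~\ref{thm:joint} describes every pair of Wilcoxon and Ansari-Bradley statistics that an imputation can produce. Separate bounds lose information here, because the two statistics are made least significant by different imputations. The joint range yields the exact Lepage bounds (Theorem~\ref{thm:lepage}), and Proposition~\ref{prop:power} shows that these detect alternatives which the Holm-Bonferroni combination misses. For other convex scores, including those of the Cucconi test, we compute the convex hull of the joint range and bound its distance from the range itself.

\section{Background}

\subsection{Linear rank statistics}

Let $X$ and $Y$ be real samples of sizes $n,m\ge1$. Put $N=n+m\ge3$ and $c=(N+1)/2$. A \emph{tie group} consists of all pooled observations with a given value, and may have size one. It occupies consecutive positions in the sorted pooled sample.

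\begin{definition}\label{def:stat}
For scores $a=(a_1,\dots,a_N)$, let $A(u,v)$ be the mean of $a_u,\dots,a_v$. Give each member of a tie group in positions $u,\dots,v$ the score $A(u,v)$. Then $T_a(X,Y)$ is the total score of $X$.
\end{definition}

This is the method of average scores \cite{hss}. Equivalently, $T_a$ is the expected score sum after ties are broken uniformly at random. Clearly
\begin{equation}\label{eq:comp}
T_a(X,Y)+T_a(Y,X)=a_1+\dots+a_N .
\end{equation}

\begin{definition}
The scores are \emph{U-shaped} if $a_1\ge\dots\ge a_{i_0}\le\dots\le a_N$ for some $i_0\in\{1,\dots,N\}$. They are \emph{convex} if $a_{i+1}-a_i$ is nondecreasing. We write $\delta_a=\max_i a_i-\min_i a_i$.
\end{definition}

Convex scores are U-shaped. The scores $i$ give the Wilcoxon statistic $W$, and $|i-c|$ give the Ansari-Bradley statistic $T$ in the form used in \cite{scale}. The Mood scores $(i-c)^2$ and the Klotz scores $\Phi^{-1}(i/(N+1))^2$ are also convex. The Siegel-Tukey scores are U-shaped after a change of sign.

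For $T$, Definition~\ref{def:stat} is the mid-rank method applied to the folded ranks $\min(i,N+1-i)$ of \cite{ab}. Some software folds after averaging instead. That convention differs only for a tie group with positions on both sides of $c$. It makes the null mean depend on the ties, and we do not treat it.

For nonconstant scores, the null mean and variance without ties are
\[
\mu_a=nA(1,N),\qquad \sigma_a^2=\frac{nm}{N(N-1)}\sum_{i=1}^N\{a_i-A(1,N)\}^2 .
\]
Put $Z_a=(T_a-\mu_a)/\sigma_a$, and use subscripts $W$ and $T$ for the two special cases. Let $L_a=Z_W^2+Z_a^2$. The Lepage statistic \cite{lepage} is $L=Z_W^2+Z_T^2$. For Mood scores, $L_a$ is known to equal twice the Cucconi statistic \cite{cucconi}.

\subsection{Missing data}

We observe subsamples $X'$ and $Y'$ of sizes $n'$ and $m'$, and know the numbers $r=n-n'$ and $s=m-m'$ of missing values. Put $N'=n'+m'$. A \emph{completion} assigns a real number to each missing value. Minima and maxima of statistics are taken over completions. Nothing is assumed about which values go missing. Running times count arithmetic operations and comparisons.

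\subsection{Related work}

Worst-case bounds for missing outcomes are used by Horowitz and Manski \cite{hm}. Zeng, Adams and Bodenham developed tests of this kind for the Wilcoxon statistic, including tied data \cite{wmw}, for the maximum mean discrepancy \cite{mmd} and for Spearman's footrule \cite{footrule}.

The closest work is \cite{scale}. It shows that for distinct values $T$ is minimised by placing the missing values of $X$ in a central block and those of $Y$ at the two ends. We extend that configuration to general scores and ties, using a different argument for the block. The endpoints in Lemma~\ref{lem:pairs} are the Wilcoxon bounds of \cite{wmw}.

In randomization inference, Caughey, Dafoe, Li and Miratrix \cite{caughey} solve a related worst-case problem for monotone scores. Kim, Su, Bowers and Li \cite{kim} combine several such statistics, using the fact that in a completely randomized experiment they share one worst case. A location statistic and a scale statistic do not share one. We know of no earlier tight bounds for the Lepage statistic with missing data.

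\section{Main Results}

We treat one missing value, then missing values in $X$ alone, and then the general case. The proofs are in the Supplementary Material.

\subsection{Bounding rank statistics with missing and tied data}

\begin{proposition}\label{prop:single}
Let $a$ be U-shaped, and fix all the data except one value $y$ of $Y$. Then $T_a(X,Y)$ is minimised either by placing $y$ below all other values or by placing it above them. Any change of $y$ changes $T_a$ by at most $\delta_a$.
\end{proposition}
\begin{proof} See Section~\ref{app:single}. \end{proof}

To handle $r$ missing values in $X$, we delete the $r$ smallest scores. Start from position $i_0$ and repeatedly adjoin a neighbouring position of smallest score, until $r$ positions $p+1,\dots,p+r$ have been chosen. If $r=0$, take $p=i_0$. Put
\[
S=\sum_{i=p+1}^{p+r}a_i,\qquad b=(a_1,\dots,a_p,a_{p+r+1},\dots,a_N).
\]
Thus $S$ is the sum of the $r$ smallest scores, and $b_i=\max(a_i,a_{i+r})$ for $1\le i\le N-r$. Let $B(u,v)$ be the mean of $b_u,\dots,b_v$.

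\begin{definition}
Sort the $N-r$ values of $X'$ and a complete sample $Y$. If a tie group occupies positions $u,\dots,v$ with $u\le p<v$, and contains $m_G$ values of $Y$, put
\[
\Delta(X',Y)=m_G\big[B(u,v)-\max\{A(u,v),\,A(u,v+r),\,A(u+r,v+r)\}\big].
\]
If there is no such group, put $\Delta(X',Y)=0$.
\end{definition}

\begin{theorem}\label{thm:x}
Let $a$ be U-shaped and let $Y$ be fully observed. Then
\[
\min T_a(X,Y)=S+T_b(X',Y)+\Delta(X',Y),
\]
and the minimum is attained with all missing values of $X$ equal.
\end{theorem}
\begin{proof} See Section~\ref{app:x}. \end{proof}

For $0\le k\le s$, let $Y_k$ be $Y'$ together with $s$ distinct new values, $k$ of them below all observed values and $s-k$ above. The next theorem is our first main result.

\begin{theorem}\label{thm:main}
Let $a$ be U-shaped, and allow ties among the observed and the missing values. Then
\begin{align*}
\min T_a(X,Y)&=S+\min_{0\le k\le s}\big\{T_b(X',Y_k)+\Delta(X',Y_k)\big\},\\
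\max T_a(X,Y)&=\sum_{i=1}^N a_i-\min T_a(Y,X).
\end{align*}
The minimum is attained with $Y=Y_k$ for some $k$ and all missing values of $X$ equal. If the observed values are distinct, then $\Delta=0$ and both bounds are also attained by completions with distinct values.

The bounds can be computed in $O(N\log N)$ time. For the Ansari-Bradley and Mood scores, $O(N)$ time suffices after sorting.
\end{theorem}
\begin{proof} See Section~\ref{app:general}. \end{proof}

\begin{remark}
It may be necessary to tie a missing value to observed ones. Let $Y$ consist of four equal values and $X$ of one missing value. Then $\min T=6/5$, attained only when all five values coincide. Every other completion gives $T=2$, while breaking the ties in advance would give the lower bound $0$.
\end{remark}

In the setting of \cite{scale}, the search over $k$ reduces to finding a median.

\begin{corollary}\label{cor:ab}
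Suppose the observed values are distinct and $n'\ge1$. Let $\rho_1<\dots<\rho_{n'}$ be the ranks of $X'$ among them. Put $c'=(N-r+1)/2$ and $\varepsilon=((N-r)\bmod2)-(N\bmod 2)$. Then
\[
\min T=\frac{n^2-n'^2+\varepsilon}{4}+\min_k\sum_{i=1}^{n'}|\rho_i+k-c'|,
\]
where $k$ ranges over just the floor and the ceiling of $c'-\rho_{\lceil n'/2\rceil}$, each truncated to $[0,s]$.
\end{corollary}
\begin{proof} See Section~\ref{app:general}. \end{proof}

\subsection{The class of scores and discrete supports}

The assumption on the scores is necessary for the form of the optimum.

\begin{proposition}\label{prop:converse}
If $a$ is not U-shaped, there are sizes $n+m=N$ and observed data for which no minimising completion has all missing values of $X$ equal.
\end{proposition}

Ties often arise because the data lie in a known finite set. Completions outside that set should then be excluded. For convex scores the resulting bounds are again found among a short list of completions.

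\begin{proposition}\label{prop:support}
Let $a$ be convex, and require all observed and missing values to lie in a finite set $\Omega\subset\mathbb R$. Then $T_a(X,Y)$ is minimised by a completion in which all missing values of $X$ are equal and each missing value of $Y$ is $\min\Omega$ or $\max\Omega$. At most $(s+1)|\Omega|$ completions therefore need to be compared. The maximum follows from \eqref{eq:comp}.
\end{proposition}

Both propositions are proved in Section~\ref{app:general}.

\section{Location-scale tests with missing data}

In Sections~\ref{sec:joint} and~\ref{sec:lepage}, the observed values and all completions have no ties.

\subsection{The joint range of the location and scale statistics}\label{sec:joint}

Let $R(x)$ be the pooled rank of $x$, and put
\[
P=\sum_{x\in X}(R(x)-c)_+,\qquad Q=\sum_{x\in X}(c-R(x))_+ .
\]
Since $W=nc+P-Q$ and $T=P+Q$, it is enough to describe the range of $(P,Q)$.

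\begin{definition}\label{def:rect}
Put $\ell=\lceil N/2\rceil$ and $\eta=c-\ell$. For $0\le t\le N'$, let $n_t$ and $m_t$ count the values of $X'$ and $Y'$ among the $t$ smallest observed values, and put $\bar n_t=n'-n_t$ and $\bar m_t=m'-m_t$. Of the pairs $(x,y)\in X'\times Y'$, let $V_t$ count those with $x<y$ within these $t$ values, and let $\bar V_t$ count those with $x>y$ within the other $N'-t$ values.

A pair of integers $(h,t)$ is \emph{feasible} if $0\le t\le N'$, $0\le h-n_t\le r$ and $0\le \ell-h-m_t\le s$. For such a pair put $\bar h=n-h$ and
\begin{align*}
P^-&=\tbinom{\bar h}{2}+(1-\eta)\bar h+\bar V_t, & P^+&=P^-+\bar h(N-\ell-\bar h)-\bar n_t\bar m_t,\\
Q^-&=\tbinom h2+\eta h+V_t, & Q^+&=Q^-+h(\ell-h)-n_tm_t .
\end{align*}
Define the rectangle $\mathcal R(h,t)=\{P^-,P^-+1,\dots,P^+\}\times\{Q^-,Q^-+1,\dots,Q^+\}$.
\end{definition}

\begin{theorem}\label{thm:joint}
The set of values of $(P,Q)$ over all completions is the union of the rectangles $\mathcal R(h,t)$ over the feasible pairs. There are at most $(r+1)(s+1)$ such pairs.
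\end{theorem}
\begin{proof} See Section~\ref{app:joint}. \end{proof}

For general convex scores we determine the convex hull of the joint range, and show that the range nearly fills it.

\begin{theorem}\label{thm:hull}
Let $a$ be convex, and let $\mathcal K$ be the convex hull of the values of $(W,T_a)$ over all completions.
\begin{enumerate}
\item[(i)] $\mathcal K$ is the convex hull of the values at $2N+2$ completions, which can be found with $O(N)$ evaluations of $(W,T_a)$. For the Ansari-Bradley and Mood scores this takes $O(N)$ time after sorting.
\item[(ii)] For every $(w,\tau)\in\mathcal K$, some completion has $|W-w|\le N$ and $|T_a-\tau|\le\delta_a/2$.
\end{enumerate}
\end{theorem}
\begin{proof} See Section~\ref{app:joint}. \end{proof}

\subsection{Bounding the Lepage and Cucconi statistics}\label{sec:lepage}

The minimum of $L$ determines the largest $p$-value. It need not occur at a vertex of $\mathcal K$, and the number of rectangles can be quadratic in $N$. Our second main result avoids inspecting them all.

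\begin{theorem}\label{thm:lepage}
The exact minimum and maximum of the Lepage statistic over all completions can be computed in $O(N\log N)$ time.
\end{theorem}
\begin{proof} The algorithm and its proof are in Section~\ref{app:lepage}. \end{proof}

For any nonconstant convex scores, $L_a$ is a convex function of $(W,T_a)$, so Theorem~\ref{thm:hull}(i) gives its exact maximum. Let $d^2$ be its minimum over the polygon $\mathcal K$, with $d\ge0$. Part (ii) and the triangle inequality give
\[
d\le\sqrt{\min L_a}\le d+\frac{N}{\sigma_W}+\frac{\delta_a}{2\sigma_a}.
\]
For the Cucconi statistic, $d$ is computed in linear time after sorting, and the gap is $O(\min(n,m)^{-1/2})$ however many values are missing.

\begin{remark}\label{rem:ties}
With ties, every unit vector $\theta\in\mathbb R^2$ gives the lower bound $\sqrt{L_a}\ge\min(\theta_1Z_W+\theta_2Z_a)$. For convex $a$, the scores of this combination are convex or concave, so Theorem~\ref{thm:main} evaluates the right-hand side exactly. The vector $\theta$ may be chosen after seeing the data.
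\end{remark}

\subsection{Type I error and power}

The null hypothesis is that the $N$ complete observations are independent with a common distribution. If that distribution is continuous, the null tail function $G$ of $L$ does not depend on it. Then $G(\min L)$ is exactly the largest $p$-value over all completions. It is valid at every sample size, because the true data form one of the completions. The next result also covers ties.

\begin{theorem}\label{thm:level}
Fix $\alpha\in(0,1)$, and let $\min(n,m)\to\infty$ and $\delta_a/\sigma_a\to0$. The following tests have Type I error at most $\alpha+o(1)$, uniformly over null distributions and missingness mechanisms.
\begin{enumerate}
\item[(i)] Reject if $\min Z_a\ge\Phi^{-1}(1-\alpha/2)$ or $\max Z_a\le\Phi^{-1}(\alpha/2)$.
\item[(ii)] For scores with $a_i=a_{N+1-i}$, reject if a lower bound for $\min L_a$ is at least $-2\log\alpha$.
\end{enumerate}
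\end{theorem}
\begin{proof} See Section~\ref{app:tests}. \end{proof}

We now compare with \cite{scale}, for continuous data. Let $D$ be the larger of the distances from zero to the intervals $[\min Z_W,\max Z_W]$ and $[\min Z_T,\max Z_T]$. With asymptotic null distributions, the $p$-values of the Holm-Bonferroni test of \cite{scale} and of our Lepage test are
\[
p_{\rm H}=\min\{1,4(1-\Phi(D))\},\qquad p_{\rm L}=\exp(-\tfrac12\min L).
\]

\begin{proposition}\label{prop:power}
If $p_{\rm H}\to0$ in probability, then $p_{\rm L}\to0$ in probability. The converse fails. Let $n=m\to\infty$, let $X$ be uniform on $(0,2)$ and fully observed, and let $Y$ be uniform on $(0,1)$ with each value missing independently with probability $2/5$. Then $p_{\rm L}\to0$ in probability, while $\Pr(p_{\rm H}=1)\to1$.
\end{proposition}
\begin{proof} See Section~\ref{app:tests}. \end{proof}

\section{Application to hepatitis C virus data}

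Take the cholesterol levels of the fibrosis group ($X$) and the cirrhosis group ($Y$) in Table~2 of \cite{scale}. Here $n=21$, $m=30$, $r=1$ and $s=2$. The ranks of $X'$ among the 48 observed values are
\[
4,7,20,21,25,26,27,28,29,31,32,33,34,35,38,39,41,44,46,47 .
\]
Theorem~\ref{thm:joint} gives six rectangles.
\begin{center}
\begin{tabular}{c|cccccc}
$(h,t)$&$(4,24)$&$(5,23)$&$(5,24)$&$(5,25)$&$(6,25)$&$(6,26)$\\ \hline
$P$&188--196&187&171--187&171--195&155--185&155--193\\
$Q$&44--52&44--73&48--73&48--53&53--73&53
\end{tabular}
\end{center}
We have $\sigma_W^2=2730$, $\mu_T\approx267.65$ and $\sigma_T^2\approx683.29$. The Lepage statistic ranges from $4.34$, at $(P,Q)=(170,73)$, to $9.58$, at $(196,44)$. Its asymptotic $p$-value therefore ranges from $0.008$ to $0.114$. Separate bounds on $W$ and $T$ would give only the upper bound $0.280$, and the largest Holm-Bonferroni $p$-value reported in \cite{scale} is $0.239$. Since both of our endpoints are attained, the outcome of the Lepage test at the 5\% level does depend on the three missing values.

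\section{Conclusion}

Tight bounds under arbitrary missingness can be computed in $O(N\log N)$ time for every U-shaped rank statistic, with ties, and for the Lepage statistic, without ties. Bounding the location and scale statistics jointly detects alternatives that separate bounds cannot.

Some questions remain. For the minimum of the Cucconi statistic we have a lower bound with an explicit error, and for the minimum of the Lepage statistic with ties we have only the lower bounds of Remark~\ref{rem:ties}. Our tests use the variance without ties, which is conservative when ties are heavy. Finally, the power comparison is asymptotic, and does not order the two tests at a fixed sample size.

\appendix
\section*{Supplementary Material}

\section{A single missing value}\label{app:single}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Remove $y$ and sort the other $N-1$ values. Let $\pi_i$ be the proportion of values from $X$ in the tie group at position $i$. Now restore $y$ and break all ties uniformly at random. The position $J$ of $y$ is uniform on the positions of its tie group, and is independent of the relative order of the other observations. Hence
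\begin{equation}\label{eq:g}
T_a=\mathbb E\,g(J),\qquad g(j)=\sum_{i<j}\pi_ia_i+\sum_{i\ge j}\pi_ia_{i+1},
\end{equation}
where $g$ does not depend on $y$. We have $g(j+1)-g(j)=\pi_j(a_j-a_{j+1})$ and $0\le\pi_j\le1$. So $g$ is nondecreasing up to $i_0$ and nonincreasing afterwards, and its total rise and total fall are each at most $\delta_a$. Its minimum is $g(1)$ or $g(N)$, and both claims follow.
\end{proof}

\section{Multiple missing values in $X$}\label{app:x}

A sequence is U-shaped exactly when no strict rise is followed later by a strict fall. Its maximum on any interval is attained at an endpoint.

\begin{lemma}\label{lem:triangle}
Let $a$ be U-shaped, $1\le u\le v\le N-r$ and $0\le e\le e'\le r$. Then
\[
A(u+e,v+e')\le\max\{A(u,v),\,A(u,v+r),\,A(u+r,v+r)\}.
\]
\end{lemma}
\begin{proof}
We show that $A$ is U-shaped in three directions.

If $A(i,j+1)>A(i,j)$, then $a_{j+1}>A(i,j+1)$. So $a_{j+1}$ exceeds an earlier score, and $j+1>i_0$. Thus $a_{j+2}\ge a_{j+1}>A(i,j+1)$, and the next step is also a rise. Hence $A$ is U-shaped in its second argument. By reflection it is U-shaped in its first.

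Shifting a window of length $l$ from start $i$ to start $i+1$ changes its mean by $(a_{i+l}-a_i)/l$. If this is positive, then $i+l>i_0$. For $i'>i$ we then have $a_{i'+l}\ge a_{i+l}>a_i$, so $a_{i'}\le\max(a_i,a_{i'+l})=a_{i'+l}$. Hence $A$ is U-shaped under shifts.

Varying $e'$ bounds $A(u+e,v+e')$ by the larger of $A(u+e,v+e)$ and $A(u+e,v+r)$. Varying $e$ in each of these gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:x}]
By the construction of $p$,
\begin{equation}\label{eq:window}
a_i\ge a_j\quad\text{if } i\le p\text{ and } i\le j\le p+r,\quad\text{or if } i>p+r\text{ and }p<j\le i .
\end{equation}
By \eqref{eq:comp} we must maximise the total score of $Y$. Consider a tie group of $(X',Y)$ in positions $u,\dots,v$. Suppose that $e$ missing values lie strictly below it, and $e'$ lie at or below it. Each of its members then has score $A(u+e,v+e')$. This is a mean of at least $v-u+1$ of the scores $a_u,\dots,a_{v+r}$.

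If $v\le p$, then by \eqref{eq:window} the $v-u+1$ largest of these scores are $a_u,\dots,a_v$. So the score of the group is at most $A(u,v)=B(u,v)$, with equality when all missing values lie above the group.

If $u>p$, the largest are $a_{u+r},\dots,a_{v+r}$. So the score is at most $A(u+r,v+r)=B(u,v)$, with equality when all missing values lie below the group.

At most one group has $u\le p<v$. Its score is bounded by Lemma~\ref{lem:triangle}. The three terms in that bound are attained by placing all missing values just above the group, at its value, or just below it.

Each of these three placements gives equality for all the other groups. If no group has $u\le p<v$, a common value placed after exactly the first $p$ observations gives equality for every group. Therefore
\[
\max T_a(Y,X)=T_b(Y,X')-\Delta(X',Y).
\]
Apply \eqref{eq:comp} to $a$ and to $b$, and use $\sum_i a_i-\sum_i b_i=S$.
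\end{proof}

\section{Bounds under general missingness}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from any completion and apply Proposition~\ref{prop:single} to each missing value of $Y$ in turn. The statistic does not increase, and at the end $(X',Y)$ is ordered like $(X',Y_k)$ for some $k$. Theorem~\ref{thm:x} now gives the formula for the minimum and a completion attaining it. The maximum follows from \eqref{eq:comp}.

If the observed values are distinct, then $\Delta=0$ and the missing values of $X$ in that completion form a tie group of their own. Separating them slightly does not change $T_a$.

For the running time, let $\pi_i$ now be the proportion of $X'$ in the tie group at position $i$ of the observed data. Then
\[
T_b(X',Y_k)=\sum_{i=1}^{N'}\pi_ib_{i+k}.
\]
One fast convolution gives these sums for all $k$ in $O(N\log N)$ time. Each $\Delta(X',Y_k)$ takes constant time, using prefix sums of $a$ and $b$ and a table of the tie groups. For the Ansari-Bradley scores $b_i=|i-c'|+r/2$, where $c'=(N-r+1)/2$, and for the Mood scores $b_i$ is the square of this. In these cases prefix sums of $\pi_i$, $i\pi_i$ and $i^2\pi_i$ give each sum in constant time.
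\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ab}]
Since $b_i=|i-c'|+r/2$,
\[
S=\lfloor N^2/4\rfloor-\lfloor (N-r)^2/4\rfloor-r(N-r)/2=(r^2+\varepsilon)/4 .
\]
Also $T_b(X',Y_k)=n'r/2+\sum_i|\rho_i+k-c'|$ and $r^2+2n'r=n^2-n'^2$. The last sum is convex in real $k$ and is minimised at $c'-\rho_{\lceil n'/2\rceil}$. Its minimum over $\{0,\dots,s\}$ is therefore at one of the stated integers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
There are $i<j<l$ with $a_j>\lambda:=\max(a_i,a_l)$. The set $E=\{u:a_u\le\lambda\}$ is not an interval. Let $n=r=|E|$, and let $Y$ be fully observed with distinct values. Any set of $n$ ranks can be given to $X$, and $E$ is the unique one with the least score sum.

Suppose all values of $X$ are equal. If they are tied to no value of $Y$, then $T_a$ is the score sum of an interval. Otherwise it is the mean of the score sums of $n+1$ different sets of size $n$. In both cases it exceeds the score sum of $E$.
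\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:support}]
Take a missing value $y$ of $Y$ strictly between $\min\Omega$ and $\max\Omega$, whose tie group has positions $u,\dots,v$. In \eqref{eq:g}, moving $y$ to $\min\Omega$ forces $J\le u$, and moving it to $\max\Omega$ forces $J\ge v$. Move it down if $v\le i_0$, and otherwise up if $u\ge i_0$. If $u<i_0<v$, move it towards the smaller of $g(u)$ and $g(v)$. In each case every new value of $g(J)$ is at most $\min_{u\le j\le v}g(j)$, so $T_a$ does not increase. Repeat for all missing values of $Y$.

Next we use the classical fact that the running means $A_i=A(1,i)$ of a convex sequence are convex. Indeed, $D_i=A_{i+1}-2A_i+A_{i-1}$ satisfies
\[
(i+1)D_i=(i-2)D_{i-1}+(a_{i+1}-2a_i+a_{i-1}),\qquad i\ge2,
\]
with $D_1$ taken as $0$, so $D_i\ge0$ by induction. By translation and reflection, $A(u,v+j)$ and $A(u+j,v)$ are convex in $j$. So is $A(u+j,v+j)$, being a mean of convex sequences.

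Suppose missing values of $X$ occur at two points $\omega<\omega'$, with $e$ of them at these points in total. Reassign $j$ of them to $\omega$ and $e-j$ to $\omega'$. As a function of $j\in\{0,\dots,e\}$, the score of each value of $Y$ is constant or has one of the three forms above. So $T_a(Y,X)$ is convex in $j$, and is largest at $j=0$ or $j=e$. Repeating this merges all missing values of $X$ without increasing $T_a(X,Y)$.
\end{proof}

\section{The joint range}\label{app:joint}

In this section and the next there are no ties. We record sorted data as a word in the letters $\mathsf X$ and $\mathsf Y$. Completions correspond to insertions of $r$ letters $\mathsf X$ and $s$ letters $\mathsf Y$ into the observed word.

\begin{lemma}\label{lem:pairs}
Let a word $\mathsf w$ have $e$ letters $\mathsf X$, $e'$ letters $\mathsf Y$, and $V$ pairs in which an $\mathsf X$ precedes a $\mathsf Y$. After inserting $i$ letters $\mathsf X$ and $j$ letters $\mathsf Y$, the possible numbers of such pairs are exactly $V,V+1,\dots,V+(e+i)(e'+j)-ee'$.
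\end{lemma}
\begin{proof}
There are $(e+i)(e'+j)-ee'$ new pairs of unlike letters, so no other number is possible. The words $\mathsf Y^j\mathsf w\mathsf X^i$ and $\mathsf X^i\mathsf w\mathsf Y^j$ attain the two endpoints. One passes from the first to the second by moving inserted letters one place at a time, and each move changes the count by at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Cut a completed word after position $\ell$. Suppose the lower part contains $h$ letters $\mathsf X$, and $t$ observed letters in all. Then it contains $i=h-n_t$ inserted letters $\mathsf X$ and $j=\ell-h-m_t$ inserted letters $\mathsf Y$, so $(h,t)$ is feasible. Conversely, for every feasible pair, the insertions in the two parts can be made freely and independently. The pair $(i,j)$ determines $t=\ell-i-j$ and then $h$, which gives the count.

The positions in the lower part are at distances $\eta,\eta+1,\dots$ from $c$. Hence $Q$ equals $\eta h+\binom h2$ plus the number of pairs in that part in which an $\mathsf X$ precedes a $\mathsf Y$. Similarly, $P$ equals $(1-\eta)\bar h+\binom{\bar h}2$ plus the number of pairs in the upper part in which an $\mathsf X$ follows a $\mathsf Y$. Apply Lemma~\ref{lem:pairs} to the lower part and to the reversed upper part.
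\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
(i) For $0\le k\le s$ and $0\le p\le N-r$, let $C(k,p)$ be the completion with $Y=Y_k$ in which the missing values of $X$ have ranks $p+1,\dots,p+r$. Increasing $p$ by one raises $W$ by $0$ or $r$. Increasing $k$ by one raises it by $n'$ or $n'+r$, and leaves the word unchanged if $n'=0$. The completions $C(0,0)$ and $C(s,N-r)$ minimise and maximise $W$.

For real $\lambda$, the scores $a_i^\lambda=a_i-\lambda i$ are convex and give the statistic $T_a-\lambda W$. Write $F_\lambda(k,p)$ for its value at $C(k,p)$. The window sum $S_\lambda(p)=\sum_{i=p+1}^{p+r}a_i^\lambda$ is convex in $p$. If $p$ minimises it, then $a^\lambda_i\ge a^\lambda_{i+r}$ for $i\le p$, and the reverse inequality holds for $i>p$. With $\rho_i$ the observed ranks of $X'$, such a $p$ gives
\[
F_\lambda(k,p)=S_\lambda(p)+\sum_{i=1}^{n'}\max\big(a^\lambda_{\rho_i+k},\,a^\lambda_{\rho_i+k+r}\big).
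\]
This is convex in $k$, and is the same for every minimising $p$. Call $(k,p)$ \emph{$\lambda$-optimal} if $p$ minimises $S_\lambda$ and $k$ minimises $F_\lambda(\cdot,p)$. By Theorem~\ref{thm:main}, $C(k,p)$ then minimises $T_a-\lambda W$ over all completions.

For sufficiently negative $\lambda$, the pair $(0,0)$ is $\lambda$-optimal. Suppose $(k,p)\ne(s,N-r)$ is $\lambda$-optimal. Consider whichever of the forward differences
\[
S_\lambda(p+1)-S_\lambda(p),\qquad F_\lambda(k+1,p)-F_\lambda(k,p)
\]
are defined. Each is nonnegative and is affine in $\lambda$, and each either has negative slope or vanishes identically. Raise $\lambda$, possibly by zero, until one of them first vanishes. The corresponding backward differences are nonincreasing in $\lambda$, so they remain nonpositive. By convexity $(k,p)$ is still $\lambda$-optimal, and so is the successor whose difference vanishes. Move to that successor and repeat.

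This gives a path of $N-r+s+1$ completions ending at $C(s,N-r)$. Consecutive ones minimise a common functional $T_a-\lambda W$, so the segment joining their values lies on the lower boundary of $\mathcal K$. Along the path $W$ runs from its minimum to its maximum, in steps of at most $n$. The path therefore traces the whole lower boundary. Exchanging the samples and using \eqref{eq:comp} traces the upper boundary with $N-s+r+1$ completions, in steps of at most $m$. For the Ansari-Bradley and Mood scores, prefix sums give each evaluation in constant time.

(ii) Let $(w,\tau)\in\mathcal K$. The point of the lower boundary with first coordinate $w$ lies on one of these segments. One endpoint of that segment is a completion $C_0$ with $|W-w|\le N$ and $T_a\le\tau$. Likewise there is a completion $C_1$ with $|W-w|\le N$ and $T_a\ge\tau$. After a small perturbation, all imputed values in $C_0$ and $C_1$ are different.

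Replace the imputed values of $C_0$ by those of $C_1$, one at a time. Call a replacement \emph{upward} if it raises a value of $X$ or lowers a value of $Y$, and \emph{downward} otherwise. An upward replacement never decreases $W$, a downward one never increases it, and each changes $W$ by at most $N$.

Make an upward replacement when $W\le w$ and a downward one when $W>w$. This keeps $|W-w|\le N$. If the required kind runs out, the remaining replacements move $W$ monotonically to its value at $C_1$, so the inequality still holds. By Proposition~\ref{prop:single} and \eqref{eq:comp}, each replacement changes $T_a$ by at most $\delta_a$. Since $T_a$ starts at or below $\tau$ and ends at or above it, some stage has $|T_a-\tau|\le\delta_a/2$.
\end{proof}

\section{Computing the Lepage bounds}\label{app:lepage}

\begin{proof}[Proof of Theorem~\ref{thm:lepage}]
The maximum follows from Theorem~\ref{thm:hull}(i) and the convexity of $L$. For the minimum, use the coordinates $z=(z_1,z_2)=(P-\mu_T/2,\,Q-\mu_T/2)$. Then
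\[
L=\frac{(z_1-z_2)^2}{\sigma_W^2}+\frac{(z_1+z_2)^2}{\sigma_T^2}
\]
is a positive multiple of $f(z)=z_1^2+z_2^2+2\kappa z_1z_2$, where $\kappa=(\sigma_W^2-\sigma_T^2)/(\sigma_W^2+\sigma_T^2)$. The ratio $\sigma_W^2/\sigma_T^2$ is $4(N^2-1)/(N^2-4)$ for even $N$ and $4N^2/(N^2+3)$ for odd $N$. It lies in $[3,5]$, so $1/2\le\kappa\le2/3$.

After sorting, the counts in Definition~\ref{def:rect} are tabulated in linear time. Fix $h$. The feasible $t$ form an interval, which binary search finds, and all the rectangles $\mathcal R(h,t)$ lie in one translate of $\mathbb Z^2$. Let $z^-$ and $z^+$ be the corners corresponding to $(P^-,Q^-)$ and $(P^+,Q^+)$. When $t$ increases by one, Definition~\ref{def:rect} gives the following changes:
\begin{equation}\label{eq:steps}
\begin{array}{c|cc}
\text{observed letter } t+1 & \text{change in }z^- & \text{change in }z^+\\ \hline
\mathsf Y & (-\bar n_t,\ n_t) & (0,0)\\
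\mathsf X & (0,0) & (\bar m_t,\ -m_t)
\end{array}
\end{equation}

Let $z$ minimise $f$ over all completions, and let $\mathcal R(h,t)$ be a rectangle containing it. Put $g_1=z_1+\kappa z_2$ and $g_2=z_2+\kappa z_1$. The three cases below are exhaustive. In each we show how to find, from $h$ alone and in $O(\log N)$ time, a bounded number of attainable points of which one has value $f(z)$. The algorithm carries out these searches for every $h\in\{0,\dots,n\}$ and returns the best point found.

\emph{Case 1: $|g_1|,|g_2|>1/2$, with opposite signs.} Suppose $g_1>1/2$ and $g_2<-1/2$. Replacing adjacent letters $\mathsf{YX}$ by $\mathsf{XY}$ changes $z$ by $(-1,0)$, $(0,1)$ or $(-1/2,1/2)$. It changes $f$ by
\[
1-2g_1,\qquad 1+2g_2\qquad\text{or}\qquad g_2-g_1+(1-\kappa)/2,
\]
all of which are negative. Take a completion giving $z$. Move its inserted letters $\mathsf X$ to the front and its inserted letters $\mathsf Y$ to the back, one place at a time. The first move to change the word would decrease $f$, so no move changes it. Thus $z$ is the value at $C(0,0)$. With the signs reversed, $z$ is the value at $C(s,N-r)$.

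\emph{Case 2: $|g_1|,|g_2|>1/2$, with equal signs.} Suppose both are positive. Lowering either coordinate by one decreases $f$, so $z$ is the corner $z^-$ of its rectangle. Also $z_1+z_2=(g_1+g_2)/(1+\kappa)>0$.

For fixed $h$, index the corners $z^-$ by $m_t$. By \eqref{eq:steps}, $z_1^--z_2^-$ has constant increments $-n'$, and $z_1^-+z_2^-$ has nondecreasing increments $2n_t-n'$. The indices with $z_1^-+z_2^->0$ therefore form at most two intervals, and $L$ is a convex sequence on each. Binary searches on values and on successive differences find these intervals and the minimum on each.

If both signs are negative, use the corners $z^+$, indexed by $n_t$. There $z_1^+-z_2^+$ has constant increments $m'$ and $-(z_1^++z_2^+)$ is convex, so the same search applies.

\emph{Case 3: $|g_1|\le1/2$ or $|g_2|\le1/2$.} Suppose $|g_1|\le1/2$ and $z_2\ge0$. Call a point \emph{central} if it satisfies $|z_1+\kappa z_2|\le1/2$. We have
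\[
f=(z_1+\kappa z_2)^2+(1-\kappa^2)z_2^2,\qquad 1-\kappa^2\ge5/9>1/4 .
\]
Hence $z_2$ is the least nonnegative second coordinate of any central point in the rectangles with this $h$. All central points of these rectangles with that second coordinate have the same value of $f$. It is enough to find one of them.

Let $\Lambda$ be the translate of $\mathbb Z$ containing the second coordinates, and let $\zeta_0$ be its least nonnegative element. A rectangle contains a central point with second coordinate $\zeta\in\Lambda$, $\zeta\ge0$, exactly when $\zeta$ lies in all three intervals
\[
[z_2^-,z_2^+],\qquad \big[-(z_1^++\tfrac12)/\kappa,\ -(z_1^--\tfrac12)/\kappa\big],\qquad[\zeta_0,\infty).
\]
The middle interval has length greater than one, and the finite endpoints of the others lie in $\Lambda$. So such a $\zeta$ exists exactly when the intervals meet pairwise, that is, when
\[
z_1^-+\kappa z_2^-\le\tfrac12,\qquad z_1^++\kappa z_2^+\ge-\tfrac12,\qquad z_2^+\ge\zeta_0,\qquad z_1^-+\kappa\zeta_0\le\tfrac12 .
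\]
By \eqref{eq:steps}, the last two left-hand sides are monotone in $t$. The first is nonincreasing until $\kappa n_t\ge\bar n_t$ and nondecreasing afterwards. The second is nondecreasing until $\kappa m_t\ge\bar m_t$ and nonincreasing afterwards. The feasible $t$ satisfying all four conditions thus form an interval, found by binary searches.

For such a $t$, the least $\zeta$ is
\[
\max\{z_2^-,\ -(z_1^++\tfrac12)/\kappa,\ \zeta_0\},
\]
rounded up to $\Lambda$. The first term is nondecreasing in $t$ and the second is nonincreasing. A binary search for their crossing therefore finds the best $t$. We then take the first coordinate in that rectangle nearest to $-\kappa\zeta$.

If $z_2<0$, replace the third interval by $(-\infty,\zeta_0-1]$ and look for the largest $\zeta$. If $|g_2|\le1/2$, exchange the coordinates. In both variants, \eqref{eq:steps} again makes each condition hold on an interval of $t$, and makes the two competing endpoints monotone in opposite directions. The same searches apply.
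\end{proof}

\section{Type I error and power}\label{app:tests}

We use the following consequence of H\'ajek's theorem \cite{hajek}. The standardised sum of a simple random sample without replacement is asymptotically standard normal if the range of the population, divided by the standard deviation of the sum, tends to zero.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
We prove (ii). Rejection implies that the true data satisfy $\|Z\|^2\ge-2\log\alpha$, where $Z=(Z_W,Z_a)$. This event does not involve the missingness mechanism.

Condition on the unlabelled pooled values, so that $X$ is a simple random sample from them. After random tie-breaking, the standardised vector has mean zero and covariance $I$; its coordinates are uncorrelated because the scores are symmetric. The vector $Z$ is a conditional expectation of that vector. So it has mean zero and covariance $\Sigma$ with $I-\Sigma$ positive semidefinite.

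Take any sequence of pooled values, and any subsequence along which $\Sigma\to\Sigma_\infty$. For fixed $\theta$, the variable $\theta^\top Z$ is a centred sample sum from a population of range at most $|\theta_1|N/\sigma_W+|\theta_2|\delta_a/\sigma_a$, which tends to zero. Either its variance tends to zero or H\'ajek's theorem applies. Hence $Z$ converges in distribution to a centred normal vector with covariance $\Sigma_\infty$. The squared norm of this vector is stochastically at most $\chi^2_2$, so the limit superior of the rejection probability is at most $\alpha$. The sequence was arbitrary, so the bound is uniform. Part (i) is the same argument applied to $Z_a$ alone.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Every completion has $L\ge D^2$, which gives the first claim.

In the example, compare the true data with the completion that places all missing values of $Y$ above everything else. By the Glivenko-Cantelli theorem, $R(x)/N-H_\gamma(x/2)$ tends to zero uniformly over $x\in X$, where
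\[
H_\gamma(u)=\tfrac12\{u+\gamma\min(2u,1)\}.
\]
Here $\gamma=1$ for the true data and $\gamma=3/5$ for the other completion. Therefore, in probability,
\[
\frac{(P,Q)}{nN}\to\Big(\int_0^1(H_\gamma-\tfrac12)_+\,du,\ \int_0^1(\tfrac12-H_\gamma)_+\,du\Big)
=\begin{cases}(5/24,\ 1/12),&\gamma=1,\\ (39/440,\ 5/44),&\gamma=3/5.\end{cases}
\]
The two limits of $(W-\mu_W)/(nN)$ are $1/8$ and $-1/40$. The two limits of $T/(nN)$ are $7/24$ and $89/440$, which lie on opposite sides of $\lim\mu_T/(nN)=1/4$. So $D=0$ and $p_{\rm H}=1$ with probability tending to one.

The second completion minimises the rank of every value of $X$, and so maximises $Q$. Hence all completions satisfy
\[
\sigma_WZ_W-\sigma_TZ_T=\mu_T-2Q\ge\{1/44-o_p(1)\}\,nN .
\]
By the Cauchy-Schwarz inequality, $L\ge(\mu_T-2Q)^2/(\sigma_W^2+\sigma_T^2)$. The denominator is $O(N^3)$, so $\min L\to\infty$ in probability.
\end{proof}

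\end{document}
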